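# Exact Slack Matching with Conditional Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Exact methods for slack matching asynchronous circuits generally require every channel to be used once per cycle. We remove this requirement for the worst-case cycle time of systems with finite control, when the delays and offsets of a buffer pipeline are affine in its length. A cheapest buffering is the optimum of a mixed integer linear program (MILP) of size polynomial in the annotated control graph. No bound on the number of buffers need be supplied. For networks described by their logic, whose control graph may be exponentially larger, deciding whether any buffering meets the target is NEXP-complete. Three processes can require doubly exponentially many buffers, so every exact MILP for them has exponential size. Any positive tolerance on the target brings the problem down to polynomial space. Finally, for processes that observe a common random input stream, exact slack matching for average cycle time is undecidable.**

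## I. Introduction

An asynchronous system can run more slowly than any of its processes, because a sender must wait when there is no room for its message. *Slack matching* inserts buffers into channels until the system reaches a target cycle time $\tau_0$. It applies to *slack elastic* systems [14], in which buffers change when actions happen but not which actions happen. A buffer adds latency as well as room, so a channel can have too many buffers as well as too few.

Prakash and Martin [19] expressed slack matching of quasi delay-insensitive circuits as a MILP, for processes that use every channel once per cycle. They named conditional communication as the next step. The restriction excludes splits, merges and data-dependent loops. We give an exact method for such systems and determine its complexity.

### A. Motivation

With $n$ buffers on a channel, send number $k+n$ waits for receive number $k$. If the channel is used once per cycle, these events are $n$ cycles apart, and the timing constraint is linear in $n$.

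Now let the channel be used for three cycles and then rest for three. The two events are at least $n+3\lfloor n/3\rfloor$ cycles apart, and the actual distance depends on the position of $k$ in the burst. When data determine the pattern, the distance depends on up to exponentially many histories, which also affect the other channels.

We show that only the control states at the two ends of such a history matter. The least distance between them is an entry of the $n$th min-plus power of a fixed matrix. A MILP can apply this power one binary digit of $n$ at a time.

### B. Outline

Section II extends event-rule (ER) systems with a control graph. Section III gives necessary and sufficient conditions for meeting a worst-case target. Section IV turns these into a MILP and bounds the number of buffers (Theorems 1 and 2). Section V proves the lower bounds (Theorem 3) and treats targets with a tolerance (Theorem 4). Section VI treats average cycle time (Theorem 5). Sections VII and VIII discuss prior and future work. The published results that we use are stated as Facts A–D in the appendix.

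## II. Switched Event-Rule Systems

An ER system [5] consists of events and rules $u\xrightarrow{\alpha}v$, each requiring that $v$ occur at least $\alpha$ after $u$. Unless stated otherwise, all input numbers, including $\tau_0$, are non-negative integers written in binary.

### A. Control Graphs and Bufferings

A *switched ER system* has a finite directed *control graph*, in which every state is reachable from an initial state. A *run* is a finite walk $\rho=q_1\cdots q_L$ from an initial state.

Each state $q$ has a *weight* $w(q)$, the number of cycles it completes. For example, a state may have weight 1 if it fetches an instruction and 0 otherwise. We put $w(\rho)=\sum_i w(q_i)$.

Each state also has a finite set $U_q$ of *transitions*, and $U$ is the disjoint union of these sets. The events of $\rho$ are the pairs $(u,i)$ with $u\in U_{q_i}$. There are two kinds of *fixed rules*.

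- A rule $u\xrightarrow{\alpha}v$ on a state $q$ gives $(u,i)\xrightarrow{\alpha}(v,i)$ whenever $q_i=q$.
- A rule $u\xrightarrow{\alpha}v$ on an arc $(q,q')$ gives $(u,i)\xrightarrow{\alpha}(v,i+1)$ whenever $(q_i,q_{i+1})=(q,q')$.

Each channel $e$ has a finite set of *terminals*, such as "send" and "receive". Each state $q$ lists, in order, zero or more *communications* on $e$. A communication $\pi$ assigns a transition $a(\pi)\in U_q$ to each terminal $a$. Let $\Pi_e$ be the set of communications on $e$ over all states. Along a run we number the communications on $e$ consecutively, and write $a_k$ for the event at terminal $a$ of the $k$th.

*Assumption 1:* Each channel has a finite list of *options*. An option has a parameter $n\in\mathbb N$, a cost $\kappa_0+\kappa_1n$, and a finite list of *channel rules*

$$a_k\xrightarrow{\ \alpha_0+\alpha_1n\ }a'_{k+\epsilon_0+\epsilon_1n},\tag{1}$$

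imposed for every $k$ for which both events belong to the run.

This assumption is part of the definition of a switched ER system. We call $\epsilon_0+\epsilon_1n$ the *offset* of the rule. A *buffering* selects an option and a parameter $n_e$ for every channel $e$. Its cost is the sum of the selected costs.

Given a buffering, let $T(\rho)$ be the supremum of the total delays of walks in the graph of events and rules of $\rho$. This is the earliest time by which the run can finish. The buffering is *slack matched at $\tau$* if there is a constant $K$ such that

$$T(\rho)\le\tau\,w(\rho)+K\qquad\text{for all runs }\rho.\tag{2}$$

Thus (2) says that the worst-case cycle time is at most $\tau$.

*Example 1:* One state of weight 1, with a self-loop and one communication per channel, is a repetitive ER system. Section VI of [19] summarizes a pipeline of half-buffers by a fixed number of rules. Once the parity of a non-empty pipeline is fixed, their delays and offsets are affine in its length. Such a summary gives three options: no buffers, $2n+1$ buffers and $2n+2$ buffers. Other buffer types give further options. A system with several modes has one state per mode.

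### B. Networks

A *network* is a finite set of sequential processes joined by point-to-point channels. Each process has a register, from which Boolean circuits compute its next action. An action is a send, a receive, or a read of an arbitrary word from the environment. The environment never makes a process wait.

From the register and any word obtained, the circuits compute the new register contents, the weight of the action, and the delay before the next action may occur. There are no probes or arbiters. Without buffers, a send and its matching receive occur together. The runs are those of the unbuffered network, as slack elasticity permits.

The buffer for channel $e$ is the process $*[L?x;R!x]$ and has a given cost. It has delay $f$ after receiving and $b$ after sending, where $f+b>0$. These numbers may depend on $e$. It models a full-buffer, or a half-buffer if each half of a four-phase handshake is written as one communication. Let $S_k$ and $R_k$ be the $k$th send and receive at the two ends of $e$.

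*Lemma 1:* Placing $n$ buffers on $e$ is equivalent to imposing

$$S_k\xrightarrow{nf}R_k,\qquad R_k\xrightarrow{nb}S_{k+n},\tag{3}$$

and, if $n\ge1$,

$$S_k\xrightarrow{f+b}S_{k+1},\qquad R_k\xrightarrow{f+b}R_{k+1}.\tag{4}$$

*Proof:* For $n=0$, (3) makes $S_k$ and $R_k$ simultaneous. For $n\ge1$, let $X_{j,k}$ be the $k$th communication on segment $j$, with $X_{0,k}=S_k$ and $X_{n,k}=R_k$. The buffers impose forward rules $X_{j-1,k}\xrightarrow{f}X_{j,k}$ and backward rules $X_{j,k}\xrightarrow{b}X_{j-1,k+1}$. Each rule in (3) and (4) is a path of these.

Conversely, consider a path between events at the ends, with $r$ forward and $s$ backward steps. It has delay $rf+sb$, it advances $k$ by $s$, and $r-s\in\{0,n,-n\}$. It is therefore reproduced by $\min(r,s)$ rules from (4) and at most one rule from (3). A walk that starts or stops inside the pipeline extends to the ends by forward rules, so $T(\rho)$ is unchanged. ■

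A network defines a switched ER system as follows. The states are its *moves*: a reachable global state together with a read of some word or a matched communication. Arcs join consecutive moves. Each state has one "ready" transition per process and one transition per action in the move.

An action follows the previous ready transition of its process with delay 0, and precedes the next with its own delay. The ready transitions of idle processes are carried forward with delay 0. By Lemma 1, each channel has two options, no buffers and $n+1$ buffers.

This system can be built in time exponential in the size of the network. Its states and numbers have polynomially many bits each.

## III. Necessary and Sufficient Conditions for Slack Matching

Let $\pi,\pi'\in\Pi_e$ belong to states $q,q'$. Consider walks $q=q_1,\dots,q_L=q'$, with $L\ge1$, in which $\pi'$ in $q_L$ is the next communication on $e$ after $\pi$ in $q_1$. Define $M_e(\pi,\pi')$ as the least value of $w(q_2)+\dots+w(q_L)$ over these walks, or $\infty$ if there are none. It is found by a shortest path computation through the states that do not use $e$.

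Let $M_e^m$ be the $m$th min-plus power of $M_e$. The matrix $M_e^0$ is 0 on the diagonal and $\infty$ elsewhere. Walks can be cut and joined at communications, so $M_e^m(\pi,\pi')$ is the same minimum with "next" replaced by "$m$th next".

Fix a buffering and a target $\tau\ge0$. The *collapsed constraint graph* $G$ has vertex set $U$. Its edges, each labeled with an *excess*, are listed in Table I.

| Origin | Edge | Excess |
|---|---|---|
| $u\xrightarrow{\alpha}v$ on a state | $u\to v$ | $\alpha$ |
| $u\xrightarrow{\alpha}v$ on an arc $(q,q')$ | $u\to v$ | $\alpha-\tau w(q')$ |
| Selected rule (1), for each finite entry | $a(\pi)\to a'(\pi')$ | $\alpha_0+\alpha_1n_e-\tau M_e^{\epsilon_0+\epsilon_1n_e}(\pi,\pi')$ |

TABLE I. Edges of the collapsed constraint graph

*Lemma 2:* The following are equivalent.

1) The buffering is slack matched at $\tau$.
2) $G$ has no cycle of positive total excess.
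3) There are real numbers $x_u$ such that $x_v-x_u$ is at least the excess of every edge $u\to v$.

If $\alpha^*$ bounds the delays of all rules, the $x_u$ may be chosen in $[0,|U|\alpha^*]$. If $\tau$ is an integer, they may also be chosen to be integers.

*Proof:* (2⇒3) Let $x_v$ be the greatest excess of a possibly empty walk ending at $v$. It is attained by a simple path, which gives the bounds.

(3⇒1) For a run $\rho$, put

$$t(u,i)=x_u+\tau\,(w(q_1)+\dots+w(q_i)).$$

Every rule $(u,i)\xrightarrow{\alpha}(v,j)$ of $\rho$ corresponds to an edge with excess at least $\alpha-\tau(w(q_{i+1})+\dots+w(q_j))$. Hence $t(v,j)-t(u,i)\ge\alpha$. Summing along a walk gives (2) with $K=\max x-\min x$.

(1⇒2) Suppose a cycle has excess $\eta>0$. Each of its edges has a witness walk in the control graph: a single state, an arc, or a walk attaining the matrix entry. The witness leads from the state of the edge's source to the state of its target. Wherever the witness occurs in a run, the corresponding rule is present.

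Join the witnesses into a closed walk. Take a run to its first state, followed by $j$ copies of the closed walk. The rules join up as well, so $T(\rho)-\tau w(\rho)\ge j\eta-O(1)$. This contradicts (2). ■

## IV. Slack Matching Algorithm

### A. MILP for Slack Matching

For now, let $\bar n$ be a bound on the parameters. Let $\alpha^*$ be the greatest delay of any rule under this bound, and put $\Gamma=(|U|+1)\alpha^*$. Let $D$ be the least positive integer such that $2^D$ exceeds every offset under the bound.

The MILP has a real variable $x_u$ for each $u\in U$. For the fixed rules, it contains the inequalities of Lemma 2 with $\tau=\tau_0$.

Each option $o$ has a binary variable $z_o$ and an integer variable $n_o$, with $0\le n_o\le\bar nz_o$. The $z_o$ of each channel sum to 1. The objective is the sum of $\kappa_0z_o+\kappa_1n_o$ over all options.

Each channel rule (1), of an option $o$ of a channel $e$, has its own binary variables $\beta_0,\dots,\beta_{D-1}$. It also has its own real variables $y^h_\pi$ for $0\le h\le D$ and $\pi\in\Pi_e$. They satisfy

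$$\sum_{h<D}2^h\beta_h=\epsilon_0+\epsilon_1n_o,\tag{5}$$

$$y^0_\pi\ge x_{a(\pi)}+\alpha_0+\alpha_1n_o-\Gamma(1-z_o),\tag{6}$$

$$y^{h+1}_\pi\ge y^h_\pi-\Gamma\beta_h,\tag{7}$$

$$y^{h+1}_{\pi'}\ge y^h_\pi-\tau_0M_e^{2^h}(\pi,\pi')-\Gamma(1-\beta_h),\tag{8}$$

$$x_{a'(\pi)}\ge y^D_\pi.\tag{9}$$

In (7) and (8) we take $h<D$, and (8) is imposed only for finite entries.

*Theorem 1:* For any switched ER system, the values of $(z,n)$ that extend to solutions of this MILP are exactly the bufferings with parameters at most $\bar n$ that are slack matched at $\tau_0$. The MILP can be generated in time polynomial in the size of the system and $\log\bar n$.

*Proof:* Take a solution, a rule of a selected option, and its offset $m$. By (5), $M_e^m$ is the min-plus product of the matrices $M_e^{2^h}$ with $\beta_h=1$. For a finite entry $M_e^m(\pi,\pi')$, choose intermediate indices attaining this product.

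Start with (6). Apply (7) when $\beta_h=0$ and (8) when $\beta_h=1$, and finish with (9). All the terms in $\Gamma$ vanish, leaving

$$x_{a'(\pi')}-x_{a(\pi)}\ge\alpha_0+\alpha_1n_o-\tau_0M_e^m(\pi,\pi').$$

By Lemma 2, the buffering is slack matched.

Conversely, take a slack matched buffering, with $x_u\in[0,|U|\alpha^*]$ from Lemma 2. Define $\beta$ by (5), and give the $y^h_\pi$ the least values allowed by (6)–(8). Then $y^D_\pi$ is a maximum over chains of these inequalities.

A chain in which every term in $\Gamma$ vanishes is of the kind just considered, and its matrix entries sum to at least the corresponding entry of $M_e^m$. Its value is therefore at most $x_{a'(\pi)}$. Any other chain has value at most $|U|\alpha^*+\alpha^*-\Gamma=0$. So (9) holds.

Each channel rule contributes $O(D|\Pi_e|^2+1)$ constraints. The matrices are obtained by $D-1$ squarings, and their entries have polynomially many bits. ■

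### B. Bounding the Number of Buffers

If the MILP is infeasible, we need to know that a larger $\bar n$ would not help. We use the following form of the eventual periodicity of matrix powers (compare [16]).

View an $N\times N$ matrix $M$ over $\mathbb N\cup\{\infty\}$ as a weighted graph. Write $|P|$ for the number of arcs of a walk $P$ and $M(P)$ for its weight. The *mean* of a closed walk $P$ is $M(P)/|P|$.

*Lemma 3:* For $m\ge2N^2$,

$$M^m(\pi,\pi')=\min_{P,Z}\left\{M(P)+(m-|P|)\frac{M(Z)}{|Z|}\right\}.\tag{10}$$

Here $P$ is a walk from $\pi$ to $\pi'$ with $|P|<2N^2$, $Z$ is a simple cycle sharing a vertex with $P$, and $|Z|$ divides $m-|P|$.

*Proof:* Each pair $(P,Z)$ gives a walk with $m$ arcs and the stated weight.

Conversely, take a lightest walk with $m$ arcs. Among the simple cycles that meet it, choose $Z$ of least mean, and split the walk at a vertex of $Z$. If a part has at least $N|Z|$ arcs, two of its positions $0,|Z|,\dots,N|Z|$ hold the same vertex. Delete the closed walk between them. Its length is a multiple of $|Z|$. It decomposes into simple cycles that meet the original walk, so its mean is at least that of $Z$.

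Repeat until both parts have fewer than $N|Z|$ arcs, and call the result $P$. Restoring the length with copies of $Z$ gives a walk no heavier than the original. ■

*Theorem 2:* There is a polynomial $p$ with the following property. If a switched ER system and target $\tau_0$ of total size $s$ admit a slack matched buffering, then a cheapest one has all parameters at most $2^{p(s)}$. Hence the MILP with $\bar n=2^{p(s)}$ has polynomial size and solves the unbounded problem exactly.

*Proof:* Let $N=\max(1,\max_e|\Pi_e|)$, and take a cheapest slack matched buffering. Fix its options and all its parameters below $2N^2$. Write each remaining parameter as

$$n_e=r_e+N!\,j_e,\qquad 2N^2\le r_e<2N^2+N!.$$

Fix $r_e$, which has polynomially many bits, and regard $j_e\in\mathbb N$ as a variable.

Consider a selected channel rule. If its parameter is fixed or $\epsilon_1=0$, its offset is a constant of polynomial length, as are the finite entries of the matrix power. Otherwise its offset is at least $2N^2$ and has a fixed residue modulo $N!$. The pairs $(P,Z)$ allowed in (10) then do not depend on $j_e$.

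In both cases, the excess of each edge is a maximum of finitely many affine functions of $j_e$, with coefficients of polynomial length. Condition 3 of Lemma 2 is therefore a system of linear inequalities in $x$ and $j$. It has polynomially many variables, and each inequality has polynomial length.

The given buffering yields an integer solution, and every integer solution with $j\ge0$ yields a slack matched buffering. By Fact A, the cost is minimized at an integer solution of polynomial length. ■

## V. Complexity of Slack Matching

### A. A Network That Tests Residues

A *residue specification* consists of two circuits. For $\mu\in\{0,1\}^\ell$, they compute a modulus $p_\mu\ge1$ and a bit $\mathrm{bad}(\mu,r)$ for $0\le r<p_\mu$. Call $n\in\mathbb N$ *good* if $\mathrm{bad}(\mu,n\bmod p_\mu)=0$ for all $\mu$.

*Lemma 4:* From a residue specification one can construct, in polynomial time, a deadlock-free network with three processes and six channels. All its delays are at most 3, and $f=b=2$. At $\tau_0=6$:

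1) In every slack matched buffering, the number of buffers on each channel is good.
2) If $n\ge1$ is good, then placing $n$ buffers on every channel is slack matched.

*Proof:* There is one channel for each ordered pair of processes. At start-up, process 1 reads a word $\mu$ and an assignment of three roles $A,B,C$ to the processes. It sends both to process 2 and then to process 3. These actions have delay 1 and weight 0.

The processes then repeat the actions in Table II for $k=0,1,\dots$, keeping $k\bmod p_\mu$ in a counter. Here $\theta_k=\mathrm{bad}(\mu,k\bmod p_\mu)$, and $\zeta_k$ is 1 if $p_\mu$ divides $k$ and 0 otherwise. The send on $AB$ has weight 1, and the other actions have weight 0.

| Role | Action | Delay after it | Time used in part 2 |
|---|---|---|---|
| $A$ | send on $AB$ | $1$ | $6k$ |
| $A$ | send on $AC$ | $1+\theta_k$ | $6k+5-\theta_k$ |
| $B$ | receive on $AB$ | $3$ | $6k+2n$ |
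| $B$ | send on $BC$ | $3$ | $6k+2n+3$ |
| $C$ | receive on $BC$ | $1+\zeta_k$ | $6k+4n+3$ |
| $C$ | receive on $AC$ | $1$ | $6k+4n+4+\zeta_k$ |

TABLE II. Iteration $k$ of the network

Without buffers, the communications occur forever in the order $AB,BC,AC$, so there is no deadlock. We index events by their iteration.

For part 1, fix $\mu$ and the roles, and let $p_\mu$ divide $k$. Put $m=n_{AC}$. The rules contain the path

$$R^{AB}_k\to S^{BC}_k\to R^{BC}_k\to R^{AC}_k\to S^{AC}_{k+m}\to S^{AB}_{k+m+1}\to R^{AB}_{k+m+1}.$$

Its delays are $3$, $2n_{BC}$, $2$, $2m$, $1+\theta_m$ and $2n_{AB}$. They sum to $6(m+1)+\Delta$, where

$$\Delta=2(n_{AB}+n_{BC}-2n_{AC})+\mathrm{bad}(\mu,n_{AC}\bmod p_\mu).\tag{11}$$

Continue along $B$'s own loop, which takes 6 per iteration, to the next multiple of $p_\mu$. Repeating this path shows that (2) requires $\Delta\le0$.

Now sum (11) over the six assignments of roles. Every channel appears once as each of $AB$, $BC$ and $AC$, so the linear terms cancel. We obtain $\sum_e\mathrm{bad}(\mu,n_e\bmod p_\mu)\le0$. As $\mu$ was arbitrary, every $n_e$ is good.

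For part 2, use the times in the last column of Table II. They respect the delays within each process. Successive occurrences of an action are at least 5 apart, so (4) holds. On $AB$ and $BC$ we have $R_k-S_k=2n$ and $S_{k+n}-R_k=4n$, so (3) holds. On $AC$,

$$R_k-S_k\ge4n-1\ge2n,\qquad S_{k+n}-R_k=2n+1-\zeta_k-\theta_{k+n}.$$

If $\zeta_k=1$, then $\theta_{k+n}=0$ because $n$ is good. So (3) holds on $AC$ as well.

No rule leads from the loops back to start-up, which therefore adds only a bounded delay. Every iteration $k$ present in a run $\rho$ has $k<w(\rho)$. This gives (2). ■

### B. Lower Bounds

*Theorem 3:*

1) Deciding whether a switched ER system has a slack matched buffering is NP-complete, even with six channels.
2) The same problem for networks is NEXP-complete, even with three processes, six channels, delays at most 3 and $\tau_0=6$.
3) There are networks with $O(\ell)$ gates that can be slack matched, but only with $2^{\Omega(2^\ell)}$ buffers. Consider any feasible MILP whose solutions all give, in six designated variables, the buffer counts of a slack matched buffering of such a network. It has encoding length $2^{\Omega(\ell)}$.

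*Proof:* For membership in NP, guess a buffering within the bound of Theorem 2. Compute $G$ by repeated squaring and test it for a positive cycle. Expanding a network into its switched ER system then gives membership in NEXP.

For hardness, let the *color* of a prime $p\ge3$ in an integer $n$ be $\min(n\bmod p,2)$. The colors of two primes $p,p'$ are determined by $n\bmod pp'$. By the Chinese remainder theorem, every coloring of finitely many such primes is realized by some $n\ge1$.

For part 1, take a graph with $v$ vertices and assign them the first $v$ odd primes. Use one word $\mu$ for each edge, with modulus $pp'$, and call a residue bad if the two colors agree. Unused words have modulus 1 and no bad residue. A good integer exists exactly when the graph is 3-colorable, and then a positive one exists. The network of Lemma 4 has $O(\log v)$ register bits, so its switched ER system can be built in polynomial time.

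For part 2, take a graph given by an adjacency circuit (Fact B). Let $i_0\ge2$ be the constant of Fact C. Say that a prime $p$ *represents* vertex $v$ if

$$(v+i_0)^3<p<(v+i_0+1)^3.$$

Every vertex has a representative. Representation, including primality, can be tested in polynomial time.

Let $\mu$ encode a pair $(p,p')$. If these are distinct representatives, put $p_\mu=pp'$, and call a residue bad in either of two cases:

- $p$ and $p'$ represent the same vertex and have different colors;
- $p$ and $p'$ represent adjacent vertices and have the same color.

Other words have modulus 1 and no bad residue. Again, a good integer gives a proper 3-coloring, and a proper 3-coloring gives a good $n\ge1$. Lemma 4 completes the reduction.

For part 3, let the moduli be $1,\dots,2^\ell$, and let every residue except $p_\mu-1$ be bad. The network consists of counters and comparators with $O(\ell)$ gates. An integer $n$ is good exactly when $\mathrm{lcm}(1,\dots,2^\ell)$ divides $n+1$. By Fact C, every good integer has $\Omega(2^\ell)$ bits. By Fact A, a feasible MILP has a solution of length polynomial in its own length, and the bound follows. ■

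Part 3 uses no complexity assumption. Its networks have $2^{O(\ell)}$ control states, so the worst-case size of the MILP in Section IV is optimal up to a polynomial.

### C. Targets with a Tolerance

These very large buffer counts arise only when the target must be met exactly.

*Theorem 4:* Let a network, a target $\tau_0$ and a rational $\delta\in(0,1]$ be given. For every buffering slack matched at $\tau_0$, there is one of no greater cost that is slack matched at $(1+\delta)\tau_0$ and whose counts have polynomially many bits.

In polynomial space, one can either report correctly that $\tau_0$ is unattainable, or find a buffering slack matched at $(1+\delta)\tau_0$ that costs no more than any slack matched at $\tau_0$.

*Proof:* Choose positive integers $N$ and $W$ of polynomial length that bound all $|\Pi_e|$ and all finite entries of the $M_e$, respectively. In the given buffering, call a channel *large* if it has at least $\Lambda=\lceil8N^2W/\delta\rceil$ buffers. For a large channel $e$, every cycle of $M_e$ has positive weight, since otherwise (4) would give a positive cycle in $G$.

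Sends on a channel occur in order. We may therefore extend the backward rule in (3) from $S_{k+n}$ to all later sends without changing $T$. We do this for the large channels. The proof of Lemma 2 then applies with $M_e^n$ replaced by $\bar M_e^n=\min_{m\ge n}M_e^m$ in the edges of that rule.

Fix a large channel and $\pi,\pi'\in\Pi_e$. If no walk of $M_e$ from $\pi$ to $\pi'$ contains a cycle, then $\bar M_e^n(\pi,\pi')=\infty$ for all $n\ge N$. Otherwise, let $\lambda\in[1/N,W]$ be the least mean of a simple cycle on such a walk. Then

$$\lambda n-NW\le\bar M_e^n(\pi,\pi')\le\lambda n+3NW.$$

For the lower bound, decompose a walk into a simple path and cycles. For the upper bound, go to a cycle of mean $\lambda$, circle it until at least $n$ arcs are used, and go on to $\pi'$.

Round $\lambda$ up to a multiple $\lambda'$ of $\delta/(3N)$, so that $\lambda'\le(1+\delta/3)\lambda$. Put $H(n)=\lambda'n+3NW$. For $n\ge\Lambda$ we have $(2\delta/3)\lambda n\ge5NW$, and hence

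$$\bar M_e^n(\pi,\pi')\le H(n)\le(1+\delta)\bar M_e^n(\pi,\pi').\tag{12}$$

Fix the counts of the other channels, and regard the large counts as integer variables that are at least $\Lambda$. In the graph for target $\tau_0$, replace each finite entry of $\bar M_e^{n_e}$ by its $H(n_e)$. Require every simple cycle to have non-positive excess.

These are linear inequalities in at most one variable per channel. Each has polynomial length, because its coefficients are sums of at most $|U|$ terms with a common denominator of polynomial length. By the left side of (12), the given buffering satisfies them. By the right side, every solution is slack matched at $(1+\delta)\tau_0$. Fact A gives the first claim.

For the algorithm, enumerate the bufferings within this bound and keep the cheapest that is slack matched at $(1+\delta)\tau_0$. To detect a positive simple cycle, guess a run to its first state, and then guess its edges and their witness walks one move at a time. It suffices to store the first and current positions, counters of polynomial length, and the accumulated excess. Savitch's theorem makes this test deterministic in polynomial space. ■

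The task in Theorem 4 is also PSPACE-hard. Take $\tau_0=1$ and a single process that simulates a space-bounded machine and then idles. Give every step weight 1, with delay 3 once the machine has accepted and delay 1 otherwise.

## VI. Slack Matching for Average Cycle Time

Suppose now that the environment draws one sequence of independent uniform symbols from a finite alphabet and gives each process a copy. This models a random global mode. The *average cycle time* is the almost sure limit of $t_j/j$, where $t_j$ is the time of the $j$th action of weight 1. In the networks below, all weights are 0 or 1 and the limit exists.

*Theorem 5:* It is undecidable whether a deadlock-free, unbuffered network of five processes, observing a common random stream, has average cycle time at most a given rational $\tau_0$. Hence no algorithm determines the least number of buffers needed to meet an average-case target.

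*Proof:* Take $d$, the multipliers $c_r$, the map $g$ and $x_0$ as in Fact D.

*The stream.* The symbols are uniform on $\{1,\dots,d\}\times\{\text{go},\text{stop}\}$. A *block* consists of $Y\ge0$ go symbols followed by one stop symbol. Its *value* is $X=r+dY$, where $r$ is the first component of its first symbol. Every positive integer is a possible value, and $\Pr(X=1)=1/(2d)$.

A *round* ends with the first block of value 1. If its blocks have values $X_1,\dots,X_J$, put $X_0=x_0$ and

$$V=\sum_{i=1}^J|X_i-g(X_{i-1})|.$$

Then $\Pr(V=0)>0$ exactly when $g^j(x_0)=1$ for some $j\ge1$.

*The network.* Four processes are indexed by $(\sigma_0,\sigma_1)\in\{\pm1\}^2$. Subscripts of $\sigma$ are read modulo 2, and brackets denote indicators. In block $i$ of a round, such a process has delay

$$K+\sigma_id-\sigma_{i+1}dc_r$$

after each go symbol. After the stop symbol it has delay

$$K+\sigma_i\big(r-[i=1]\,g(x_0)\big)-\sigma_{i+1}[X_i\ne1]\,g(r).$$

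The integer $K$ is chosen to make these delays positive. They are integers, since $dc_r=g(r+d)-g(r)$, and finite memory suffices to select them. The process then communicates, with zero delay, with the process that differs from it only in $\sigma_i$.

This communication takes the maximum over the two values of $\sigma_i$. Since $g(X_i)=g(r)+dc_rY$, induction on $i$ shows that it occurs at time

$$KL_i+\sum_{h\le i}|X_h-g(X_{h-1})|-\sigma_{i+1}[X_i\ne1]\,g(X_i)$$

after the start of the round. Here $L_i$ is the number of symbols in the first $i$ blocks. All four processes therefore finish the round at time $KL_J+V$.

The fifth process spends $K$ per symbol and one extra unit at the end of the round. It then communicates with each of the other four, and with each of them again, all with zero delay. Only its last action in the round has weight 1. Thus all five processes begin the next round together.

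The rounds have independent, identically distributed durations $KL_J+\max(V,1)$. Wald's identity gives $\mathbb EL_J=4d$. By the strong law of large numbers, the average cycle time is

$$4dK+\mathbb EV+\Pr(V=0).\tag{13}$$

*The target.* We show that $\mathbb EV$ is a computable rational. Put $\phi(m)=\mathbb E|X-m|$. Summing over the block index gives

$$\mathbb EV=\phi(g(x_0))+2d\sum_{x\ne1}\Pr(X=x)\,\phi(g(x)).\tag{14}$$

Write $\phi(m)=m-\mathbb EX+2\psi(m)$, where $\psi(m)=\mathbb E\max(X-m,0)$. Each $\psi(m)$ is a computable rational, being $\mathbb EX-m$ plus a finite sum. Since $Y$ is geometric, $\psi(m+d)=\psi(m)/2$ for $m\ge0$.

Split the sum in (14) into progressions $x=x'+d^2j$. Along each one,

$$\Pr(X=x)=2^{-dj}\Pr(X=x'),\qquad g(x)=g(x')+d(dc_r)j.$$

So $\phi(g(x))$ is an affine function of $j$ plus a rational multiple of $2^{-dc_rj}$. Each series has a rational sum in closed form.

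Take $\tau_0=4dK+\mathbb EV$. By (13), the target is met exactly when the iterates of $x_0$ never reach 1, which is undecidable by Fact D. This is also the question of whether the least sufficient number of buffers is zero. ■

## VII. Prior Work

Prakash and Martin [19] and Beerel et al. [3] give MILPs for slack matching in models without choice. Kim and Beerel [13] prove a related pipeline optimization problem NP-complete. Our summary of a pipeline by a few affine rules follows [19], and Lemma 2 extends the linear timing functions of Burns [5].

Beyond these exact formulations, Venkataramani and Goldstein [23] give a heuristic. Gill, Gupta and Singh [10] treat choice in hierarchically structured pipelines. Najibi and Beerel [17] optimize an upper bound on the average cycle time of mode-based circuits. We know of no earlier exact slack matching formulation for arbitrary finite control. Theorem 5 shows that general average-case methods cannot be exact.

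The worst-case analysis of a fixed system by a cycle condition is due to Gaubert [8], and was developed for scenario-aware dataflow by Geilen and Stuijk [9]. Stuijk et al. [22] explore buffer sizes exactly for synchronous and cyclo-static dataflow. The closest work to ours is that of Alizadeh Ara et al. [1], who extend this exploration to finite-state scenarios. These searches evaluate candidate capacities one at a time, in a model where added capacity never lowers throughput. Our formulation keeps the buffer counts symbolic, allows buffers to have latency, and decides whether any buffering suffices.

Several proof devices come from elsewhere. Lemma 3 is a version of Nachtigall's description of matrix powers [16]. Encoding assignments by residues goes back to Stockmeyer and Meyer [21], and primes between cubes are used for succinct encodings by Haase [11]. Checking a computation through differences of accumulated weights appears in [2]. Blondel et al. [4] show that average max-plus growth rates are NP-hard to approximate, and Michaliszyn and Otop [15] prove uncomputability results for weighted automata on random words. Theorem 5 obtains undecidability against a rational target, using only the synchronization of five sequential processes.

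## VIII. Conclusions and Future Work

For worst-case cycle time and finite control, slack matching with conditional communication is a mixed integer linear program. Its size is polynomial in the annotated control graph, and this is optimal up to a polynomial. For networks, the problem is NEXP-complete at an exact target and solvable in polynomial space with a tolerance. With a common random input stream, the exact average-case problem is undecidable.

We have not implemented the MILP. Its practical value will depend on finding small control graphs, such as one state per instruction class. Two theoretical questions remain. Our NEXP-hard networks choose a configuration at start-up, and the complexity may be lower when the control graph is strongly connected. Also, Theorem 5 does not cover processes whose random inputs are independent of one another.

## Appendix

The notation $*[S]$ repeats $S$ forever. The action $L?x$ receives a value on $L$ into $x$, and $R!x$ sends it on $R$.

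*Fact A* ([20], Section 17.1; [6], Section 4.8). Consider finitely many rational linear inequalities in $v$ variables, each of encoding length at most $s$. If a rational linear objective has a finite minimum over the integer solutions, it is attained at a solution of length polynomial in $v$ and $s$. The bound does not depend on the number of inequalities. Also, a feasible rational MILP has a solution of length polynomial in its encoding length.

*Fact B* [18]. Deciding 3-colorability is NEXP-complete for graphs on $\{0,\dots,2^\ell-1\}$ whose adjacency relation is given by a Boolean circuit.

*Fact C.* There is a constant $i_0$ such that a prime lies between $i^3$ and $(i+1)^3$ for every integer $i\ge i_0$ [12]. By Chebyshev's estimates, $\mathrm{lcm}(1,\dots,m)=2^{\Theta(m)}$.

*Fact D* [7]. Let $c_1,\dots,c_d$ be positive rationals such that $g(x)=c_rx$, for $x\equiv r\pmod d$, maps positive integers to positive integers. Given these data and a positive integer $x_0$, it is undecidable whether $g^j(x_0)=1$ for some $j\ge1$.
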